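# Risk Phase Transitions in Deep Spiked Regression: Minimum-Norm ReLU Networks Collapse to the Linear Interpolator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the generalization error of minimum-norm interpolating ReLU networks, of any depth and width, on spiked Gaussian regression data with $d/n\to c>(5+\sqrt{17})/2\approx4.56$. Biases are unpenalized. For any fixed spike strength, with high probability, every global minimizer has rank-one layers and *equals* the minimum-norm linear interpolator on a slab containing almost all test inputs. The alignment and overfitting transitions that Li and Sonthalia proved for linear regression therefore hold for deep networks, with the same boundaries. The risk formula extends to spikes of order up to $d$, where the networks also learn any square-integrable function of the spike coordinate at no cost in risk. A lower bound on $c$ is necessary: for pure-noise labels the collapse fails when $1<c<2$. The networks' risk also stays bounded at $c=1$, where the linear risk diverges.

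## 1 Introduction

The theory of benign, tempered and catastrophic overfitting was developed to explain neural networks, but its exact results mostly concern linear models (Bartlett et al., 2020; Hastie et al., 2022; Mallinar et al., 2022). Li and Sonthalia (2025) give a detailed linear theory for inputs $x=z+a$, with a rank-one spike $z$ and an isotropic bulk $a$, and targets
$$y=\alpha_Z\beta_*^\top z+\alpha_A\beta_*^\top a+\varepsilon .$$
They show that aligning $\beta_*$ with the spike can hurt, and that strengthening the spike can make overfitting catastrophic before it becomes benign. Their experiments suggest that the alignment transitions persist in three-layer ReLU networks. This raises two questions.

- **Q1:** Which function does a deep network of minimum weight norm compute when $d$ is proportional to $n$?
- **Q2:** What is its exact risk, and does the linear phase diagram describe it?

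**Contributions.** We answer both questions above an explicit aspect ratio that does not depend on the architecture.

- **Exact Collapse:** Every minimum-norm network agrees with the linear interpolator wherever the latter predicts within the range of the labels (Theorem 1). This follows from a spectral criterion that allows general covariances (Theorem 5).
- **Exact Risk at Every Depth:** We obtain the limiting risk, including misspecification and covariate shift (Theorem 2 and Table 1).
- **Strong Spikes and Nonlinear Targets:** For diverging spikes, adding a nonlinear function of the spike coordinate to the target leaves the limiting risk unchanged (Theorem 3).
- **Failure Near the Interpolation Threshold:** For small $c$, networks achieve a smaller norm than the linear interpolator, and their risk does not diverge at $c=1$ (Theorem 4).

**Minimum-Norm ReLU Networks.** Minimizers have been described for univariate inputs (Savarese et al., 2019; Joshi et al., 2023), whitened or rank-one data (Ergen and Pilanci, 2021), and orthogonal data (Boursier et al., 2022). Frei et al. (2023) obtain linear decision boundaries for two-layer leaky ReLU classifiers, and Lai et al. (2026) study gradient descent for shallow ReLU regression. On isotropic data, both need $d\gtrsim n^2$. In general, minimizers need not depend on a single direction (Ardeshir et al., 2023).

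The closest result is by Wang et al. (2022). They show that two-layer networks with a skip connection recover a noiseless planted linear model when $n>2d$. *We treat interpolation of noisy labels, with $d$ a constant multiple of $n$, at every depth.*

**Exact Risk of Nonlinear Models.** Sharp formulas are available for random features (Mei and Montanari, 2022) and for features after one gradient step (Ba et al., 2022). They have also been derived for Bayes-optimal learning of random networks (Cui et al., 2023) and for two-layer quadratic networks (Erba et al., 2025). *To our knowledge, ours is the first exact risk formula in the proportional regime for deep ReLU interpolators with all layers optimized.*

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$. Random limits and $o(\cdot)$, $O(\cdot)$ terms are in probability as $n\to\infty$. "W.h.p." means with probability tending to one.

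**Table 1: Overfitting regimes of minimum-norm ReLU networks.** The target is well specified with coefficient $\alpha>0$, and $\zeta=\beta_*^\top u$ is its alignment with the spike. The limit $c\to\infty$ is taken after $n\to\infty$.

| Spike strength $\gamma$ | Limiting excess risk | Regime |
|---|---|---|
| constant | $\alpha^2(1+\gamma\zeta^2)$ | tempered |
| $1\ll\gamma\ll c^2$, with $\zeta\ne0$ | $\infty$ | catastrophic |
| $\gamma=\phi c^2$ | $\alpha^2(1-\zeta^2+\zeta^2/\phi)$ | tempered |
| $\gamma\gg c^2$, or $\gamma=d$ | $\alpha^2(1-\zeta^2)$ | benign if $\zeta^2=1$, otherwise tempered |

## 2 Problem Setting

We use the Gaussian case of the model of Li and Sonthalia, with the bulk variance scaled to one.

**Assumption 1 (Data and Target).** The $n$ samples are independent copies of
$$x=z+a,\qquad z=\sqrt\gamma\,v\,u,\qquad y=\alpha_Z\beta_*^\top z+\alpha_A\beta_*^\top a+\varepsilon .$$
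Here $v\sim\mathcal N(0,1)$, $a\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,\tau_\varepsilon^2)$ are independent, and $u,\beta_*$ are unit vectors. The numbers $\zeta=\beta_*^\top u$, $\alpha_Z$, $\alpha_A$ and $\tau_\varepsilon>0$ are fixed, and $d/n\to c$.

**Spike Strength Normalizations.** Under *operator norm scaling*, $\gamma\geq0$ is fixed as $n\to\infty$, although it may depend on $c$. Under *diverging scaling*, $\gamma\to\infty$ and $\gamma=O(d)$. The latter includes the Frobenius norm scaling $\gamma=d$.

**Network Model.** An architecture consists of a depth $L\ge2$ and positive hidden widths, all of which may depend on $n$. With $\sigma(t)=\max(t,0)$, a network is
$$f(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad \|f\|_\times:=\prod_{l=1}^L\|W_l\|_F .$$
A *minimum-norm network* minimizes $\sum_l\|W_l\|_F^2$ subject to $f(x_i)=y_i$ for all $i$.

We have $\sum_l\|W_l\|_F^2\ge L\|f\|_\times^{2/L}$, with equality after rescaling the layers. A minimum-norm network therefore also minimizes $\|f\|_\times$. We call an interpolating network *nearly minimal* if $\|f\|_\times$ is within a factor $1+\epsilon_n$ of the infimum for its architecture, where $\epsilon_n\to0$ is any fixed sequence.

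**Generalization Risk.** Test labels $\tilde y$ use possibly different coefficients $\tilde\alpha_Z,\tilde\alpha_A$. The excess risk is
$$\mathcal R(f)=\mathbb E\big[(\tilde y-f(\tilde x))^2\mid\text{training data}\big]-\tau_\varepsilon^2 .$$
Overfitting is benign, tempered or catastrophic when the limiting risk tends to zero, a positive constant or infinity as $c\to\infty$. Alignment is beneficial when the limiting risk decreases in $\zeta^2$.

**Collapse.** Let $f_{\rm lin}(x)=\hat\beta^\top x+\hat b$ be the affine interpolator with the smallest $|\hat\beta|$. We say that *collapse occurs* if, for all architectures simultaneously:

1. the minimum of $\sum_l\|W_l\|_F^2$ is attained and equals $L|\hat\beta|^{2/L}$;
2. in every minimizer, each $W_l$ has rank one and the rows of $W_1$ are multiples of $\hat\beta^\top$;
3. every minimizer satisfies $f(x)=f_{\rm lin}(x)$ whenever $\min_iy_i\le f_{\rm lin}(x)\le\max_iy_i$.

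## 3 Theoretical Results

We begin with the spiked model and then state the general theorem behind these results. Throughout, $c_0=(5+\sqrt{17})/2$.

### 3.1 Operator Norm Scaling

**Theorem 1 (Collapse).** *Under Assumption 1 with $\gamma$ fixed and $c>c_0$, collapse occurs w.h.p.*

A network can imitate $f_{\rm lin}$ by keeping one unit per layer active. The content of the theorem is that no use of width, depth or nonlinearity fits the noisy labels more cheaply.

To state the risk, define
$$\mu=\frac{\alpha_Z\gamma+\alpha_A}{\gamma+c},\qquad 
\mathcal E(s,t)=\zeta^2\big[\gamma(s-\mu)^2+(t-\mu)^2\big]+(1-\zeta^2)\Big(t-\frac{\alpha_A}{c}\Big)^2,$$
and put $V=\mathcal E(\alpha_Z,\alpha_A)+\tau_\varepsilon^2$.

**Theorem 2 (Exact Risk).** *In the setting of Theorem 1, uniformly over all architectures and all nearly minimal networks,*
$$\mathbb E_{\tilde x}\big(f(\tilde x)-f_{\rm lin}(\tilde x)\big)^2\to0,\qquad 
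\mathcal R(f)\to\mathcal R_c:=\mathcal E(\tilde\alpha_Z,\tilde\alpha_A)+\frac{V}{c-1}.$$

The quantity $\mathcal R_c$ is the linear risk of Li and Sonthalia in a rearranged form. When all four coefficients equal $\alpha$, it becomes
$$\mathcal R_c=\alpha^2\Big(1-\frac1c\Big)\Big[1+\zeta^2\,\frac{\gamma(c^2-2c-\gamma)}{(\gamma+c)^2}\Big]+\frac{\tau_\varepsilon^2}{c-1}.$$
For $c>c_0$, alignment thus helps a deep network exactly when $\gamma>c(c-2)$. Sending $c\to\infty$ gives Table 1, apart from the case $\gamma=d$, which is treated next.

**Remark 1 (Penalized Biases).** Fix $L$, normalize the inputs to $x/\sqrt d$, and penalize the biases as well. The single-unit network of Appendix A.1 then has weight cost of order $d^{1/L}$ and bias cost $O(\log n)$. Minimizers of the full penalty are therefore nearly minimal, and Theorem 2 applies to them.

### 3.2 Frobenius Norm Scaling and Nonlinear Targets

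**Theorem 3 (Diverging Spikes).** *Let Assumption 1 hold with diverging scaling and $c>c_0$. Add $h(u^\top x/\sqrt{1+\gamma})$ to the training and test labels, for any fixed $h\in L^2(\mathcal N(0,1))$. If $h\neq0$, require the first hidden layer to have width at least $m_n$, for some $m_n\to\infty$. Then, uniformly over nearly minimal networks,*
$$\mathcal R(f)\to\lim_{\gamma\to\infty}\mathcal R_c\in[0,\infty].$$
*In particular, the limit does not depend on $h$.*

Without covariate shift, and with $\Delta=\alpha_Z-\alpha_A/c$, the limit equals
$$\alpha_A^2\Big(1-\frac1c\Big)+\zeta^2\Delta\Big(\frac{c\Delta}{c-1}-2\alpha_A\Big)+\frac{\tau_\varepsilon^2}{c-1}.$$
For $\alpha_A\neq0$, alignment is therefore beneficial exactly when $1/c<\alpha_Z/\alpha_A<2-1/c$.

If $\alpha_Z=\alpha_A=0$, the target is $h$ plus noise and the excess risk is $\tau_\varepsilon^2/(c-1)$. Networks thus overfit benignly on targets that no linear predictor can approximate.

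### 3.3 Small Aspect Ratios

For fixed $\gamma$ and $c>1$, define
$$\bar s=\Big(\frac{c}{c-1}\Big)^2\frac{V}{V+(c-1)\big[\zeta^2\mu^2+(1-\zeta^2)\alpha_A^2/c^2\big]}.$$

**Theorem 4 (Collapse and Its Failure).** *Let Assumption 1 hold with $\gamma$ fixed. In (b) and (c), let the first hidden layer have width at least two.*

*(a) If $c>1$ and $\bar s<2c/(c+1)$, the conclusions of Theorems 1 and 2 hold.*

*(b) If $c>1$ and $\bar s>4$, then w.h.p. some interpolating network has $\|f\|_\times<|\hat\beta|$. No minimum-norm network is then affine on the convex hull of the inputs.*

*(c) If $c>3/4$, nearly minimal networks satisfy*
$$\|f\|_\times\le\frac{\sqrt{2\operatorname{Var}y}}{\sqrt c-\sqrt3/2}+o(1).$$
*For $c\ge1$ they have $\mathcal R(f)\le C+o(1)$, with $C$ independent of $c$.*

The condition in (a) holds for all $c>c_0$, because $\bar s\le c^2/(c-1)^2$. The condition in (b) holds for $c$ near one, and for all $1<c<2$ when the labels are pure noise. Part (c) contrasts with the linear risk, which is at least $\tau_\varepsilon^2/(c-1)$.

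### 3.4 General Theorem

Let $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$ contain the centered inputs and labels. Suppose that $y$ is nonzero and lies in the range of $X$. Set
$$K=XX^\top,\qquad\lambda=K^\dagger y,\qquad\hat\beta=X^\top\lambda,\qquad D=|\lambda|^2/|\hat\beta|^2,$$
and let $s_1\ge\dots\ge s_{n-1}$ be the eigenvalues of $DK$ on $\mathbf 1^\perp$.

**Assumption 2 (Invariance and Spectrum).** The pair $(OX,Oy)$ has the law of $(X,y)$ for every orthogonal $O$ with $O\mathbf1=\mathbf1$. There are constants $k$, $M\geq1$ and $\delta\in(0,1)$ such that w.h.p.
$$s_1\le M,\qquad s_{k+1}\le4-\delta,\qquad\frac1n\sum_{j>k}\frac{s_j}{4-s_j}\le1-\delta.\tag{1}$$

**Theorem 5 (General Collapse).** *Under Assumption 2, collapse occurs w.h.p.*

The invariance holds for i.i.d. jointly Gaussian samples with any covariance. For an example of (1), note that $D\le1/\lambda_{\min}(K|_{\mathbf1^\perp})$. So it suffices that $K|_{\mathbf1^\perp}$ has a bounded condition number, which is at most a constant below $2$ once the top $k$ eigenvalues are removed.

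The proof rests on two ideas.

- **A graph on the samples.** We express $\lambda$ as a flow along edges that run from higher labels to lower labels. A ReLU neither enlarges nor reverses the difference across an edge. A single matrix inequality for the first layer therefore controls all later layers.
- **A Gaussian reflection.** The graph connects each sample to samples near its mirror image, where $\lambda_i$ has the opposite sign and the spike coordinates are suitably matched.

**Remark 2 (The Label Distribution Matters).** For isotropic inputs and independent uniform $\pm1$ labels, collapse fails w.h.p. at every finite $c>1$ (Appendix C.3).

### 3.5 Extension: Norm-Constrained Networks Perform Ridge Regression

**Corollary 1.** *Let Assumption 2 hold, let $t=t_n>0$ be deterministic, and put $\hat\beta_t=X^\top(K+tI)^{-1}y$. W.h.p., every network that minimizes the training squared error subject to $\sum_l\|W_l\|_F^2\le L|\hat\beta_t|^{2/L}$ has rank-one layers. It equals the ridge predictor wherever that predictor lies within the range of its fitted values.*

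## 4 Conclusion

Above an explicit aspect ratio, the linear theory of spiked regression is exact for minimum-norm ReLU networks of every depth and width. With a diverging spike, it remains exact after a nonlinear term is added to the target. Near $c=1$, the two models differ.

Two questions remain open. We have not located the transition within $2c/(c+1)\le\bar s\le4$, which for pure noise is the range $2\le c\le c_0$. Our results also concern global and near-global minimizers, and do not show that gradient descent finds them. In particular, they do not cover the finite-time experiment of Li and Sonthalia at $c=1.5$.

## Appendix A. Proof of Theorem 5

After two elementary facts (Step 0), the proof has four steps.

1. Show that a suitable graph controls every network.
2. Build a graph on Gaussian points.
3. Transfer that graph to the data.
4. Identify the minimizers.

Several ingredients are borrowed. Dual certificates for ReLU networks appear in Ergen and Pilanci (2021) and Wang et al. (2022). Step 1 combines the layer peeling of Neyshabur et al. (2015) with a one-sided form of the classical contraction property of Dirichlet forms. Step 2 uses Mehler's kernel. Step 3 uses the outlier criterion of Benaych-Georges and Nadakuditi (2011), which we prove in the form needed.

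A *Laplacian* is a symmetric matrix $G$ with $G\mathbf1=0$ and weights $\omega_{ij}=-G_{ij}\ge0$ for $i\ne j$. It satisfies
$$t^\top Gt'=\sum_{i<j}\omega_{ij}(t_i-t_j)(t'_i-t'_j).$$
We write $f(X)$ for the vector of outputs at the original training inputs.

### A.1 Step 0: Elementary Facts

**Realization.** Suppose that $b+\sum_{j\le m}a_j\sigma(w_j^\top x+b_j)$ interpolates. Then every architecture with first-layer width at least $m$ contains an interpolator with
$$\|f\|_\times\le\sum_j|a_j||w_j|.\tag{2}$$
To see this, rescale so that $|a_j|=|w_j|$. Then pass the sum through one unit in each later layer, with a bias that keeps this unit active on the training set.

On the training set, an affine function needs only one neuron. In particular, take the first unit to be $\sigma\big((f_{\rm lin}(x)-\min_i y_i)/R^{L-1}\big)$ with $R=|\hat\beta|^{1/L}$. Give each later layer the weight $R$, and use the output bias $\min_i y_i$. This network interpolates at cost $L|\hat\beta|^{2/L}$.

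**Projection.** The output is Lipschitz in $W_1x$ with constant $\|f\|_\times/\|W_1\|_F$. Let $\Pi$ be an orthogonal projection, and let $x$ have second-moment matrix $S$. Then
$$\mathbb E\big(f(x)-f(\Pi x)\big)^2\le\|f\|_\times^2\,\frac{\|W_1(I-\Pi)\|_F^2}{\|W_1\|_F^2}\,\big\|(I-\Pi)S(I-\Pi)\big\|.\tag{3}$$

### A.2 Step 1: One Graph Controls Every Network

**Lemma 1.** *Let $G$ be a Laplacian, $Q=X^\top GX$, and $\nu$ a unit vector. Suppose that $\|Q\|\le2-\kappa$ with $\kappa\in(0,1]$, and that $|Q\nu-\nu|\le\epsilon$. Then every network with $W_1\ne0$ satisfies*
$$\big(\nu^\top X^\top Gf(X)\big)^2\le\|f\|_\times^2\Big[(1+2\epsilon)^2-\frac\kappa4\vartheta(f)\Big],\qquad\vartheta(f):=\frac{\|W_1P_{\nu^\perp}\|_F^2}{\|W_1\|_F^2}.$$

*Proof.* For $t\in\mathbb R^n$, define
$$\Psi(t)=\max_{\pm}\sum_{i<j}\omega_{ij}\big[\pm\,\nu^\top(x_i-x_j)\,(t_i-t_j)\big]_+ .$$
This is a seminorm, it vanishes on constant vectors, and $|\nu^\top X^\top Gt|\le\Psi(t)$. Applying $\sigma(\cdot+b)$ multiplies each difference $t_i-t_j$ by a number in $[0,1]$. Hence $\Psi(\sigma(t+b\mathbf1))\le\Psi(t)$.

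Let $t^l_j\in\mathbb R^n$ be the outputs of unit $j$ in layer $l$. For $l\geq2$, the triangle and Cauchy–Schwarz inequalities give
$$\sum_j\Psi(t_j^l)^2\le\|W_l\|_F^2\sum_j\Psi(t_j^{l-1})^2 .$$
Writing $w_j$ for the rows of $W_1$, we obtain
$$\Psi(f(X))^2\le\prod_{l\ge2}\|W_l\|_F^2\,\sum_j\Psi(Xw_j)^2.\tag{4}$$

Now take a unit vector $w=r\nu+w'$ with $w'\perp\nu$. Since $[ab]_+\le(a+b)^2/4$, the sum defining $\Psi(Xw)$ with the plus sign is at most
$$\tfrac14(\nu+w)^\top Q(\nu+w)\le\tfrac14\big[(1+r)^2+8\epsilon+(2-\kappa)|w'|^2\big]\le1+2\epsilon-\tfrac\kappa4|w'|^2 .$$
The last step uses $(1+r)^2\le2+2r^2=4-2|w'|^2$. The same bound holds for $-w$. Squaring and using homogeneity gives, for every $w$,
$$\Psi(Xw)^2\le(1+2\epsilon)^2|w|^2-\tfrac\kappa4|P_{\nu^\perp}w|^2 .$$
Substituting into (4) proves the lemma. ∎

### A.3 Step 2: A Graph on Gaussian Points

**Lemma 2.** *Fix $m$ and $0<\eta\le\epsilon<1$. There is $a>0$ with the following property. Let $B$ be symmetric with $2\eta I_m\preceq B\preceq(1+\epsilon)I_m$, and let $\Xi\in\mathbb R^{N\times m}$ be standard Gaussian. With probability $1-o(1)$ as $N\to\infty$, uniformly in $B$, there are a Laplacian $G$ and a subspace $\mathcal F$, determined by $\Xi$ and $B$, such that:*

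*(i) every weight is at least $\eta/N$;*

*(ii) every row of $G\Xi-\Xi B$ has norm at most $N^{-a}$;*

*(iii) $G\preceq(\frac12+3\epsilon)(I+P_{\mathcal F})$ and $\dim\mathcal F\le\sqrt N$.*

*Proof.* Put $R=I-(B-\eta I)/(\frac12+\epsilon)$. Then $\|R\|\le\rho$ for some $\rho=\rho(\eta,\epsilon)<1$.

Let $k(\xi,\cdot)$ be the density of $\mathcal N(R\xi,I-R^2)$ with respect to $\mathcal N(0,I)$. In an eigenbasis of $R$, with eigenvalues $r_j$,
$$k(\xi,\xi')=\prod_j(1-r_j^2)^{-1/2}\exp\frac{2r_j\xi_j\xi_j'-r_j^2(\xi_j^2+\xi_j'^2)}{2(1-r_j^2)}\le C\exp\frac{\rho(|\xi|^2+|\xi'|^2)}{2(1+\rho)} .$$
This kernel is positive and symmetric. The bound shows that $\mathbb Ek^2\le C$ for independent standard Gaussian arguments.

From now on $\xi_i$ denotes row $i$ of $\Xi$. Set $T_{ij}=k(\xi_i,\xi_j)/(N-1)$ for $i\ne j$ and $T_{ii}=0$. Define
$$G=(\tfrac12+\epsilon)\big(\operatorname{diag}(T\mathbf1)-T\big)+\eta P_{\mathbf1^\perp}.$$
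This is a Laplacian satisfying (i).

*Proof of (ii).* Let $t^2=(3-\rho)\log N$. Since $3-\rho>2$, w.h.p. all $|\xi_i|\le t$. When both arguments lie in this ball,
$$k\le CN^{1-a_0},\qquad a_0=(1-\rho)^2/(1+\rho)>0 .$$

Condition on $\xi_i=\xi$ in the ball. Let $\psi(\xi')$ be either $1$ or a coordinate of $\xi'/t$. The variables $k(\xi,\xi_j)\psi(\xi_j)1\{|\xi_j|\le t\}$, $j\neq i$, are i.i.d. Since $k(\xi,\cdot)$ has mean one, their absolute values and second moments are both at most $CN^{1-a_0}$. By Bernstein's inequality, their average is within $N^{-a_0/3}$ of its mean, except with probability $2\exp(-N^{a_0/3}/C)$.

Without the indicator, this mean would be $\psi(R\xi)$. A draw from $\mathcal N(R\xi,I-R^2)$ leaves the ball only if it deviates from its center by at least $(1-\rho)t$. That event has polynomially small probability, so by Cauchy–Schwarz the indicator changes the mean by a polynomially small amount.

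A union bound now gives $a_1>0$ such that w.h.p., for all $i$,
$$(T\mathbf1)_i=1+O(N^{-a_1}),\qquad(T\Xi)_i=R\xi_i+O(N^{-a_1}).$$
The mean of the $\xi_i$ is $O(N^{-1/2})$, and $(\frac12+\epsilon)(I-R)+\eta I=B$. This proves (ii).

*Proof of (iii).* The row sums give $\|T\|\le1+o(1)$. Since $\mathbb E\|T\|_F^2\le C$, w.h.p. $\|T\|_F^2\le N^{1/4}$. Hence at most $\sqrt N$ eigenvalues of $T$ exceed $N^{-1/8}$ in modulus. Let $\mathcal F$ be the span of their eigenvectors. Then $\operatorname{diag}(T\mathbf1)-T\preceq(1+o(1))(I+P_{\mathcal F})$, and (iii) follows. ∎

### A.4 Step 3: Transferring the Graph to the Data

**Proposition 1.** *Let Assumption 2 hold. Put $\nu=\hat\beta/|\hat\beta|$ and $\kappa=\delta^2/8$, and write $Q=X^\top GX$.*

*(a) W.h.p. there is a Laplacian $G$ with $Gy=\lambda$ and $\|Q\|\le2-\kappa$.*

*(b) Fix a partition of the samples whose smallest block size tends to infinity. W.h.p. there is a Laplacian $G$ with no edges between blocks such that $\|G\|\le2D$, $\|Q\|\le2-\kappa$ and $|Q\nu-\nu|=o(1)$.*

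*Proof.* **Rescaling.** Multiply $X$ by $\sqrt D$ and $y$ by $\sqrt D/|\hat\beta|$. A Laplacian for the rescaled data, multiplied by $D$, serves for the original data. We may thus assume
$$D=1,\qquad|\lambda|=\lambda^\top y=1,\qquad X^\top\lambda=\nu,\qquad\|X\|^2\le M,\qquad1\le|y|^2\le M .$$
By invariance, it suffices to fix a deterministic pair satisfying (1) and rotate it by a Haar orthogonal matrix $O$ that fixes $\mathbf1$. All estimates below are uniform over such pairs.

**Choice of $B$.** Let $\mathcal V\subset\mathbf1^\perp$ be spanned by $\lambda$, $y$ and the top $k$ eigenvectors of $K$. Let $U\in\mathbb R^{n\times m}$ be an orthonormal basis of $\mathcal V$, so that $m\le k+2$. Write $\lambda=U\ell$ and $y=Up$, and set
$$\epsilon=\frac{\delta^2}{16(12+M)},\qquad\eta=\frac{\epsilon}{16M},\qquad B=\ell\ell^\top+\epsilon P_{p^\perp}.$$
Then $Bp=\ell$ and $B\preceq(1+\epsilon)I$.

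For the lower bound, write $w=tp+w'$ with $w'\perp p$. Then $|t|\le|\ell^\top w|+|w'|$, and so $|w|^2\le8M\big((\ell^\top w)^2+|w'|^2\big)$. Hence $B\succeq2\eta I$.

**Generating the rotation.** Draw a standard Gaussian $\Xi\in\mathbb R^{n\times m}$, and let $\Xi_c=P_{\mathbf1^\perp}\Xi$. Set $OU=\Xi_c(\Xi_c^\top\Xi_c)^{-1/2}$. Complete $O$ by a uniformly random isometry between the orthogonal complements in $\mathbf1^\perp$. This produces the Haar law.

From now on, $X,y,\lambda,U,\mathcal V$ denote the rotated objects. We have $\Xi_c^\top\Xi_c/n=I+O(n^{-1/2})$.

**The graph.** Apply Lemma 2 to the rows of $\Xi$ in each block, using a single block for (a). Use the zero matrix on any block where the lemma's event fails, and let $G$ be the direct sum. Then
$$G\preceq(\tfrac12+3\epsilon)(I+P_{\mathcal F}),\qquad\dim\mathcal F=o(n),$$
where $\mathcal F$ is determined by $\Xi$. In particular, $\|G\|\le2$.

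By Cauchy–Schwarz, the rows in failed blocks have expected total squared norm $o(n)$. Therefore $\|G\Xi-\Xi B\|=o(\sqrt n)$, and so $\|GU-UB\|=o(1)$.

Let $P'$ project onto $\mathcal V^\perp\cap\mathbf1^\perp$, and let $X'=P'X$. In operator norm, $G=UBU^\top+P'GP'+o(1)$. Consequently
$$\big\|Q-\nu\nu^\top-X'^\top GX'\big\|\le\epsilon M+o(1),\qquad X'\nu=P'y=0.\tag{5}$$

**The bulk term.** Put $z=4-\delta^2/2$, $K'=X'X'^\top$ and $H=K'(zI-K')^{-1}$. The $j$th eigenvalue of $K'$ is at most $s_{k+j}$. For $s\le4-\delta$, we have $z-s\ge(4-s)(1-\delta/2)$. Thus (1) gives
$$\|H\|\le8/\delta,\qquad\operatorname{Tr}H\le(1-\delta/2)n .$$

Given $\Xi$, the matrix $H$ is uniformly rotated within the range of $P'$. Fix a unit vector $w$ and $t>0$. By concentration on the sphere, $w^\top Hw$ is within $t$ of $|P'w|^2\operatorname{Tr}H/(n-m-1)$, except with probability $2e^{-t^2\delta^2n/C}$. The unit sphere of $\mathcal F$ has a $\frac14$-net of size at most $9^{\dim\mathcal F}=e^{o(n)}$. A union bound with a small fixed $t$ shows that w.h.p. $\|P_{\mathcal F}HP_{\mathcal F}\|\le1$.

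Since $H=X'(zI-X'^\top X')^{-1}X'^\top$, this is equivalent to $X'^\top(I+P_{\mathcal F})X'\preceq zI$. The matrices $\nu\nu^\top$ and $X'^\top GX'$ have orthogonal ranges, so (5) yields
$$\|Q\|\le\max\{1,(\tfrac12+3\epsilon)z\}+\epsilon M+o(1)\le2-\tfrac3{16}\delta^2+o(1).$$
Moreover, $Gy-\lambda=(GU-UB)p=o(1)$ and $Q\nu-\nu=X^\top(Gy-\lambda)$. This proves (b).

**Exact correction.** For (a), let $r=\lambda-Gy$, which is orthogonal to $\mathbf1$. Combine Lemma 2(ii), the formula for $U$, and $\max_i|\xi_i|=O(\sqrt{\log n})$. For some $a'>0$, they give
$$|r|_\infty=O(n^{-1/2-a'}),\qquad|y|_\infty=O\big(\sqrt{\log n/n}\big).$$
Define
$$E=\frac{ry^\top+yr^\top}{|y|^2}-\frac{(r^\top y)\,yy^\top}{|y|^4}.$$
This matrix is symmetric, with $E\mathbf1=0$ and $Ey=r$. Its entries are uniformly $o(1/n)$, so $\|E\|=o(1)$. By Lemma 2(i), $G+E$ is still a Laplacian, and it satisfies (a). ∎

### A.5 Step 4: Identifying the Minimizers

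Take $G$ from Proposition 1(a). Then $Q\hat\beta=X^\top Gy=\hat\beta$. Every interpolating network has $\nu^\top X^\top Gf(X)=|\hat\beta|$, so Lemma 1 gives
$$|\hat\beta|^2\le\|f\|_\times^2\big(1-\tfrac\kappa4\vartheta(f)\big).\tag{6}$$
Every interpolator therefore costs at least $L|\hat\beta|^{2/L}$, and Step 0 attains this value.

A minimizer has $\|f\|_\times=|\hat\beta|$, and hence $\vartheta(f)=0$. Thus $f=F\circ f_{\rm lin}$ for a function $F:\mathbb R\to\mathbb R$. This function is 1-Lipschitz and fixes the smallest and largest labels, so it is the identity between them.

It follows that $\prod_l\|W_l\|\ge\operatorname{Lip}(f)\geq|\hat\beta|=\prod_l\|W_l\|_F$. Each $W_l$ therefore has rank one. ∎

## Appendix B. Probability Lemmas

The risk limit in the next lemma is an in-probability version of the formula of Li and Sonthalia. We include a proof because we also need the limit of $D$.

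**Lemma 3 (Linear Asymptotics).** *Under Assumption 1 with $\gamma$ fixed and $c>1$,*
$$\hat b\to0,\quad|\hat\beta|^2\to\zeta^2\mu^2+\frac{(1-\zeta^2)\alpha_A^2}{c^2}+\frac V{c-1},\quad\mathcal R(f_{\rm lin})\to\mathcal R_c,\quad dD\to\bar s .$$
*If $\bar s<2c/(c+1)$, then Assumption 2 holds. The same conclusions hold if the noise variance only converges to $\tau_\varepsilon^2$.*

*Proof.* Choose a plane containing $u$ and $\beta_*$. Split $X=[Z,A]$ into coordinates in and orthogonal to this plane. On $\mathbf1^\perp$, the matrix $S=AA^\top$ is Wishart and independent of $(Z,y)$.

Put $q=1/c$. The spectrum of $S/d$ converges to the Marchenko–Pastur law, and its extreme eigenvalues converge to $(1\pm\sqrt q)^2$ (Bai and Silverstein, 2010). This law has inverse moments $m_1=(1-q)^{-1}$ and $m_2=(1-q)^{-3}$. For $z$ above its support,
$$\int\frac{d{\rm MP}(t)}{z-t}=\frac{z+q-1-\sqrt{(z-1-q)^2-4q}}{2qz}.\tag{7}$$
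By orthogonal invariance, $r^\top(S/d)^{-j}r=(m_j+o(1))|r|^2$ for $j=1,2$, uniformly over $r$ in the span of $y$ and the columns of $Z$.

The in-plane component $\hat w$ of $\hat\beta$ minimizes
$$|w|^2+(y-Zw)^\top S^{-1}(y-Zw).$$
This strongly convex quadratic converges to $|w|^2+\mathbb E(y_1-w^\top x_1)^2/(c-1)$. The minimizer of the limit is
$$w^\circ=\zeta\mu\,u+\frac{\alpha_A}c(\beta_*-\zeta u),\qquad\text{and}\qquad\mathbb E(y_1-w^{\circ\top}x_1)^2=V .$$
Hence $\hat w-w^\circ\to0$, and the remaining component of $\hat\beta$ has squared norm tending to $V/(c-1)$.

The sample means are independent of the centered data, so $\hat b\to0$. The risk limit follows. Since $\lambda=S^{-1}(y-Z\hat w)$, we also have $d|\lambda|^2\to m_2V/c$, which gives $dD\to\bar s$.

Finally, $K=S+ZZ^\top$ is a rank-two perturbation of $S$, and $\|K\|=O(d)$. The point $z=2+2q$ lies above the support, and (7) gives $\int t(z-t)^{-1}\,d{\rm MP}(t)=1$ there. This integral decreases strictly in $z$. By interlacing, (1) holds with $k=2$ whenever $4/\bar s>2+2q$, which is the stated condition. ∎

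**Lemma 4 (Sampling Along the Spike).** *Let $(g_i,e_i)_{i\le n}$ and $(g,e)$ be independent standard Gaussian pairs. There are a deterministic partition of $\mathbb R$ into intervals $I$, with Gaussian masses $p_I$, and a function $\pi$ constant on each interval, such that:*

*(a) $\min_Inp_I\to\infty$ and $\mathbb E(g-\pi(g))^2=o(1/n)$. W.h.p. every $I$ contains at least $np_I/2$ of the $g_i$.*

*(b) Fix $C$. Uniformly over functions $\varphi$ that are $C\sqrt n$-Lipschitz in $g$ and $C$-Lipschitz in $e$,*
$$\mathbb E_{g,e}\,\varphi(g,e)^2\le\frac8n\sum_i\varphi(g_i,e_i)^2+o(1).$$

*Proof.* (a) Let $J=\lfloor(n/\sqrt{\log n})^{2/3}\rfloor$. For $0\le j\le J$, define $t_j$ by $\Pr(g>t_j)=\frac12(j/J)^{3/2}$. Use the intervals $I_j=[t_j,t_{j-1})$ and their reflections, and let $\pi$ be the endpoint nearest to zero. The masses satisfy
$$\tfrac12\sqrt j\,J^{-3/2}\le p_{I_j}\le\sqrt j\,J^{-3/2}.$$
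Thus $np_{I_j}\ge\frac12\sqrt{j\log n}$. By Chernoff's bound, some count is too small with probability at most $2\sum_je^{-\sqrt{j\log n}/16}\to0$.

On $I_j$, the Gaussian hazard rate is at least $\sqrt{\log(2J/j)}/C$. For $j\ge2$, its integral over $I_j$ is $\frac32\log\frac j{j-1}\le3/j$, which bounds the length of $I_j$. For $j=1$, the overshoot $g-t_1$ is dominated by an exponential variable with that rate. In both cases,
$$\mathbb E\big[(g-t_j)^2\mid g\in I_j\big]\le\frac{C}{j^2\log(2J/j)} .$$
Summing over the intervals gives
$$\mathbb E(g-\pi(g))^2\le CJ^{-3/2}\sum_{j\le J}\frac{j^{-3/2}}{\log(2J/j)}=O\Big(\frac1{n\sqrt{\log n}}\Big).$$

(b) Given $g\in I$, choose $i$ uniformly among the samples with $g_i\in I$. Couple $e_i$ with $e$ optimally for the quadratic Wasserstein distance, and call this distance $d_I$. By (a), each index is chosen with probability at most $2/n$. Also,
$$|\varphi(g,e)|\le|\varphi(g_i,e_i)|+C\sqrt n\,|g-\pi(g)|+C\sqrt n\,|g_i-\pi(g_i)|+C|e-e_i| .$$
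Square this inequality and average. The first term gives the sum in the statement, and the next two contribute $o(1)$ by (a).

The last term contributes a multiple of $\sum_Ip_Id_I^2$. Given all the $g_i$, the $e_i$ in each block are i.i.d. Gaussian, and the smallest block size diverges. Hence the conditional expectation of this sum tends to zero. ∎

## Appendix C. Proofs of Specific Cases

### C.1 Proof of Theorems 1, 2 and 4(a)

For $c>1$, the inequality $c^2/(c-1)^2<2c/(c+1)$ is equivalent to $c^2-5c+2>0$, that is, to $c>c_0$. It therefore suffices to prove Theorem 4(a). Lemma 3 and Theorem 5 give collapse.

Let $f$ be nearly minimal. By (6), $\vartheta(f)=o(1)$. Take $\Pi=\nu\nu^\top$ in (3). The empirical and population second-moment matrices have bounded norm. Hence $f(x)-f(\Pi x)$ has mean square $o(1)$ on both the training set and the test distribution.

Write $f(\Pi x)-f_{\rm lin}(x)=\varphi(f_{\rm lin}(x))$. Then $\varphi$ is $O(1)$-Lipschitz, and $\frac1n\sum_i\varphi(y_i)^2=o(1)$. Every fixed interval contains a positive limiting fraction of the labels, so $\varphi\to0$ uniformly on compact sets.

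The test prediction $f_{\rm lin}(\tilde x)$ is Gaussian with bounded mean and variance, and $\varphi$ grows at most linearly. Thus $\mathbb E_{\tilde x}\varphi(f_{\rm lin}(\tilde x))^2\to0$. All these bounds are uniform in $f$, and Lemma 3 gives the risk. ∎

### C.2 Proof of Theorem 3

**Separating the spike.** Let $g=u^\top x/\sqrt{1+\gamma}$, $x_\perp=P_{u^\perp}x$ and $\mu_n=(\alpha_Z\gamma+\alpha_A)/(\gamma+1)$. Gaussian conditioning gives
$$y=h(g)+\zeta\mu_n\,u^\top x+e,\qquad e=\alpha_A\beta_*^\top x_\perp+\varepsilon'.$$
Here $\varepsilon'$ is Gaussian and independent of $x$, with variance tending to $\tau'^2=\tau_\varepsilon^2+\zeta^2(\alpha_Z-\alpha_A)^2$.

The pairs $(x_\perp,e)$ are independent of $g$, and Lemma 3 applies to them with $\gamma=0$. Let $\hat\beta_e^\top x+\hat b_e$ be their minimum-norm affine interpolator. Then $\hat b_e\to0$ and, since $c>2$,
$$|\hat\beta_e|^2\to\frac{\alpha_A^2(1-\zeta^2)}c+\frac{\tau'^2}{c-1}\in\big(0,\ \lim\operatorname{Var}e\big).\tag{8}$$

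Put $w_0=\zeta\mu_nu+\hat\beta_e$ and $f^\circ(x)=h(g)+w_0^\top x+\hat b_e$. By Lemma 3,
$$\mathcal R(f^\circ)=\zeta^2\big[\gamma(\tilde\alpha_Z-\mu_n)^2+(\tilde\alpha_A-\mu_n)^2\big]+(1-\zeta^2)\Big(\tilde\alpha_A-\frac{\alpha_A}c\Big)^2+\frac{\lim_{\gamma\to\infty}V}{c-1}+o(1).$$
This tends to $\lim_{\gamma\to\infty}\mathcal R_c$. It remains to show that $f-f^\circ\to0$ in $L^2$.

**Upper bound on the norm.** Choose functions $h_n(g)=\sum_ja_j\sigma(g-t_j)$ that converge to $h$ in $L^2$. By letting them converge slowly, we may assume that $h_n$ has fewer than $m_n$ terms and that $\sum_j|a_j|=o(\sqrt\gamma)$. If $h=0$, take $h_n=0$.

The residuals $r_i=(h-h_n)(g_i)$ satisfy $|r|^2=o(n)$. The centered bulk matrix has smallest singular value of order $\sqrt n$ on $\mathbf1^\perp$, so an affine function of $x_\perp$ with slope $o(1)$ fits $r$. The neurons representing $h_n$ cost $\sum_j|a_j|/\sqrt{1+\gamma}=o(1)$. By (2), nearly minimal networks therefore have
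$$\|f\|_\times\le|w_0|+o(1).\tag{9}$$

**The graph.** Group the samples by the interval of Lemma 4 that contains $g_i$. Conditionally on the $g_i$, apply Proposition 1(b) to the pairs $(x_\perp,e)$. It gives a Laplacian $G_1$ with $\|G_1\|=O(1/n)$, and an associated matrix $Q_1$ on $u^\perp$. Set
$$G=G_1+\frac{P_{\mathbf1^\perp}}{n(1+\gamma)} .$$

The matrix $G_1$ annihilates the vector $(\pi(g_i))_i$. Using $\gamma=O(n)$ and Lemma 4(a), we get
$$u^\top X^\top G_1Xu\le(1+\gamma)\|G_1\|\sum_i(g_i-\pi(g_i))^2=o(1).$$
By Cauchy–Schwarz, $X^\top G_1X=Q_1+o(1)$. The second part of $G$ contributes $uu^\top+o(1)$. Hence $Q=uu^\top+Q_1+o(1)$. With $\nu=w_0/|w_0|$, this gives $\|Q\|\le2-\kappa/2$ w.h.p. and $|Q\nu-\nu|=o(1)$.

Write $|t|_G=(t^\top Gt)^{1/2}$. Since $u^\top Qu\le2$, we have $|(g_i)_i|_G=O(\gamma^{-1/2})$. Therefore
$$\big|(h(g_i))_i\big|_G\le\operatorname{Lip}(h_n)\,\big|(g_i)_i\big|_G+|r|_G=o(1).$$
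Every interpolator thus has $\nu^\top X^\top Gf(X)=|w_0|+o(1)$. Lemma 1 and (9) now imply $\vartheta(f)=o(1)$.

**From the sample to the population.** Let $\Pi$ project onto $\operatorname{span}(u,\hat\beta_e)$, which contains $\nu$. Since $I-\Pi$ removes the spike, (3) shows that $f(x)-f(\Pi x)$ has mean square $o(1)$ on both training and test inputs.

With $s=\hat\beta_e^\top x+\hat b_e$, write
$$f(\Pi x)-h_n(g)-w_0^\top x-\hat b_e=\varphi(g,s).$$
The function $\varphi$ is $O(\sqrt n)$-Lipschitz in $g$ and $O(1)$-Lipschitz in $s$. At a training point, $s=e_i$ and $\varphi(g_i,e_i)=f(\Pi x_i)-f(x_i)+r_i$. Lemma 4(b), with $e$ rescaled to unit variance, gives $\mathbb E\varphi(g,e)^2=o(1)$.

At a test point, $s\sim\mathcal N(\hat b_e,|\hat\beta_e|^2)$ is independent of $g$. By (8), its density is w.h.p. at most a constant times that of $e$. Hence $\mathbb E\varphi(g,s)^2=o(1)$, and $f-f^\circ\to0$ in $L^2$, uniformly in $f$. ∎

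### C.3 Proof of Theorem 4(b) and Remark 2

Work with centered inputs and labels. By Lemma 3,
$$|y-d\lambda/2|^2-|y|^2=d|\hat\beta|^2(dD/4-1)$$
is positive and of order $n$. The quantity $|y|^2$ is also of order $n$.

Each of $y$, $\lambda$ and $y-d\lambda/2$ has a uniform direction in $\mathbf1^\perp$. The extreme entries of such a vector $t$ are $\pm(1+o(1))|t|\sqrt{2\log n/n}$. So $|\lambda|_\infty=O(\sqrt{\log n}/n)$, and w.h.p. some index $i$ satisfies
$$y_i-d\lambda_i/2\le\min_jy_j-\sqrt{\log n}/C.\tag{10}$$
In particular, $\lambda_i>0$. Gaussian concentration also gives $\max_{j,l}|K_{jl}-d\,1\{j=l\}|=O(\sqrt{n\log n})$.

Put $w=\hat\beta-\lambda_ix_i$ and $t=\min_{j\ne i}w^\top x_j$. Then $t\ge\min_jy_j-o(1)$, and (10) gives $w^\top x_i=y_i-\lambda_iK_{ii}<t$. The neuron $\psi(x)=\sigma(w^\top x-t)$ therefore clips only sample $i$. Since $\lambda\perp\mathbf1$,
$$\lambda^\top\psi(X)=w^\top\hat\beta+\lambda_i(t-y_i+\lambda_iK_{ii}).$$
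On the other hand,
$$|w||\hat\beta|\le w^\top\hat\beta+\tfrac12|w-\hat\beta|^2=w^\top\hat\beta+\tfrac12\lambda_i^2K_{ii}.$$
Subtracting and using (10) again shows that $\lambda^\top\psi(X)>|w||\hat\beta|$.

For $\epsilon>0$, add $\epsilon\psi$ to the minimum-norm affine interpolator of $y-\epsilon\psi(X)$. This two-neuron function interpolates. The right side of (2) for it equals
$$|\hat\beta|+\epsilon\Big(|w|-\frac{\lambda^\top\psi(X)}{|\hat\beta|}\Big)+O(\epsilon^2),$$
which is less than $|\hat\beta|$ for small $\epsilon$. Any interpolator that is affine on the convex hull has $\|f\|_\times\ge\operatorname{Lip}(f)\ge|\hat\beta|$. This proves (b).

For Remark 2, condition on $y$. The component of $\lambda$ along $y$ has entries $O(1/d)$. The remainder has a uniform direction in $\{\mathbf1,y\}^\perp$, and its norm is of order $\sqrt n/d$ because $m_2>m_1^2$. The labels are bounded, so (10) holds again and the same argument applies. ∎

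### C.4 Proof of Theorem 4(c)

Here we use uncentered data. Let $A\in\mathbb R^{n\times(d-2)}$ contain the coordinates orthogonal to a plane containing $u$ and $\beta_*$. It is standard Gaussian and independent of $y$. Define the cone
$$\mathcal C=\{p\in\mathbb R^n:p_i\le0\text{ whenever }y_i\le0\}.$$

Gordon's inequality (Gordon, 1988), with Gaussian concentration, states that
$$\min_{p\in\mathcal C,\,|p|=1}|A^\top p|\ge\sqrt d-\mathbb E\sup_{p\in\mathcal C,\,|p|=1}p^\top\xi-O(1),\qquad\xi\sim\mathcal N(0,I_n).$$
Half of the labels are positive, up to $o(n)$. The projection of $\xi$ onto $\mathcal C$ thus has expected squared norm $3n/4+o(n)$. The minimum above is therefore at least $\Lambda=\sqrt n\,(\sqrt c-\sqrt3/2-o(1))$.

Let $y^+$ be the positive part of $y$. We claim that some $w_+$ with $|w_+|\le|y^+|/\Lambda$ satisfies $\sigma(Aw_+)=y^+$. Otherwise, a unit vector $p$ strictly separates the image of this ball from the closed convex set $\{t:\sigma(t)=y^+\}$:
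$$\frac{|y^+|}{\Lambda}|A^\top p|<\inf\{p^\top t:\sigma(t)=y^+\}.$$
The infimum is finite only if $p\in\mathcal C$, and it is at most $|y^+|$. This contradicts $|A^\top p|\ge\Lambda$.

The same argument gives $w_-$ for the negative part of $y$. Then $\sigma(w_+^\top x)-\sigma(w_-^\top x)$ interpolates. Since $|y^\pm|^2/n\to\operatorname{Var}(y_1)/2$, (2) gives the stated norm bound.

For $c\ge1$, this bound reads $\|f\|_\times^2\le C/c+o(1)$. The empirical second-moment matrix has norm at most $(1+\gamma)(1+\sqrt c)^2+o(1)$. Applying (3) with $\Pi=0$ on the training set bounds $|f(0)|$ independently of $c$. Applying it on the test distribution then bounds the risk. ∎

### C.5 Proof of Corollary 1

Let $\hat y=X\hat\beta_t$. The pair $(X,\hat y)$ has the invariance in Assumption 2. Its dual vector is $\lambda_t=(K+tI)^{-1}y$, and $y-\hat y=t\lambda_t$.

The quantity $1/D$ is an average of the eigenvalues $k_j$ of $K$, weighted by the squared coordinates of $\lambda$. Passing to $\lambda_t$ multiplies these weights by $k_j^2/(k_j+t)^2$, which increases with $k_j$. So $D$ does not increase, and (1) still holds.

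Apply Proposition 1(a) and Lemma 1 to $(X,\hat y)$. Every feasible network satisfies
$$\lambda_t^\top f(X)\le|\hat\beta_t|\,\|f\|_\times\le|\hat\beta_t|^2=\lambda_t^\top\hat y .$$
After absorbing the label mean into the output bias, we obtain
$$|y-f(X)|^2=|y-\hat y|^2+|\hat y-f(X)|^2+2t\lambda_t^\top(\hat y-f(X))\ge|y-\hat y|^2+|\hat y-f(X)|^2 .$$
By Step 0, the fit $\hat y$ is feasible. Every minimizer therefore interpolates $\hat y$, and by Theorem 5 it does so with minimum norm. The conclusion follows from collapse for $(X,\hat y)$. ∎
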